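\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}
\title[Generalized MALA with isotropic noise]
{Generalized Metropolis-Hastings Langevin algorithms with isotropic noise:
a sharp lower bound on Gaussian products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Nonreversible Langevin samplers, lifting, Metropolis-Hastings, lower bounds,
forward-backward martingales}

\maketitle

\noindent
{\small
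{\bf Abstract}.
Poncet's generalized Metropolis Adjusted Langevin Algorithm (GMALA) removes the bias of a
discretized nonreversible diffusion by reversing the skew drift at every rejection.
Its efficient version uses an implicit midpoint proposal.
We determine what can be achieved if the noise is kept isotropic, as in the Euler-Maruyama
scheme, and only the drift is improved.
The target is a product of $n\geq 4k$ copies of a Gaussian measure on $\R^k$, and the drift
applies one matrix, which may be random and state dependent, to all the copies.
We prove that $c\Gamma$ steps are needed to estimate bounded observables, where $\Gamma$ is the
largest ratio of two \emph{consecutive} eigenvalues of the covariance and $c>0$ is universal.
In fixed dimension this order is attained by a reversible chain of the same class.
For $k=2$, $\Gamma$ is the condition number, so that no such drift accelerates the chain,
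not even the exact flow.
With the midpoint proposal and a suitable skew matrix, the number of steps needed for a fixed
accuracy in a fixed dimension is bounded independently of the covariance.
We also show that a consistent proposal whose increment depends only on the current gradient
cannot have a rejection rate $o(h)$ on all Gaussian targets, $h$ being the time step.
}

\section{Introduction}

We are interested in the number of steps that a Markov chain $(X_i)_{i\geq0}$ must perform
before the time average
\begin{align*}
  \bar f_N=\frac1N\sum_{i=0}^{N-1}f(X_i)
\end{align*}
becomes a useful estimator of $\pi(f)$, where $\pi(dx)\propto e^{-U(x)}dx$ is a probability
measure on $\R^d$.
The chains we consider are built from the diffusions
\begin{align}
  \label{eq:sde}
  dX_t=-(I+\xi J)\nabla U(X_t)\,dt+\sqrt2\,dW_t,\qquad \xi\in\{-1,1\},
\end{align}
which preserve $\pi$ for every skew-symmetric matrix $J$.
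For $J=0$, an Euler-Maruyama step followed by a Metropolis-Hastings test gives MALA \cite{RT}.
For $J\neq0$, Poncet \cite{Poncet} includes the direction $\xi$ in the state and reverses it
after each rejection. The resulting algorithm, GMALA, is unbiased and nonreversible.
A closely related construction is due to Ma, Fox, Chen and Wu \cite{Ma}.
\vspace{2mm}

Two of the proposals studied in \cite{Poncet} are
\begin{align}
  \label{eq:Q1}
  Q_1^\xi:\quad y&=x-h\nabla U(x)-h\xi J\nabla U(x)+\sqrt{2h}\,\chi,\\
  \label{eq:Q2}
  Q_2^\xi:\quad y&=x-h\nabla U(x)-h\xi J\nabla U\Big(\frac{x+y}2\Big)+\sqrt{2h}\,\chi,
\end{align}
where $\chi$ is a standard Gaussian vector.
Their rejection rates are shown there to be $O(h)$ and $O(h^{3/2})$.
The variance reductions reported for GMALA are all obtained with $Q_2^\xi$, which requires a
fixed point iteration at every step, and \cite[Section 2.1]{Poncet} asks for an explicit
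scheme that does better than $Q_1^\xi$.
The first remedy that comes to mind is a more accurate drift, for instance a Runge-Kutta one.
This article finds the limit of that remedy on Gaussian products.

\subsection{Nonreversible dynamics and lower bounds}

In continuous time, the skew drift never increases the asymptotic variance \cite{DLP}.
For a Gaussian target it transfers dissipation from the narrow directions to the wide ones
\cite{HHS}, and with the best $J$ the rate of convergence is the mean eigenvalue of the
precision matrix instead of the smallest one \cite{LNP}.
Less is known after a Metropolis correction.
The proposal \eqref{eq:Q1} with the ordinary, reversible test is analyzed in high dimension in
\cite{OPS}. Reversibility checks for implicit steps are treated in \cite{LSS}.
For $J=0$, corrections of the drift and of the covariance that reduce the rejection rate are
constructed in \cite{FS}.
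\vspace{2mm}

Lower bounds that are linear in the condition number $\kappa$ are known for MALA
\cite{LST,WSC}. For a reversible chain, it suffices to show that one step changes some
observable very little.
This is not enough for a lifted chain, whose steps may add up ballistically.
Accordingly, the general bounds for lifts \cite{CLP,EL} only give the square root of the
reversible time scale.
Acceleration has been excluded for specific integrators, such as the standard splittings of
the kinetic Langevin equation \cite{BR}.
We are not aware of a previous lower bound of diffusive order for GMALA, even with the
proposal \eqref{eq:Q1}.

\subsection{Outline}

In Sections \ref{sec:iso} and \ref{sec:mid}, the target is a product of $n$ copies of a
Gaussian measure on $\R^k$, whose precision matrix has eigenvalues
$\lambda_1\leq\dots\leq\lambda_k$, with $k\geq2$. We set
\begin{align}
  \label{eq:Gamma}
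  \kappa=\frac{\lambda_k}{\lambda_1}=\prod_{j<k}\frac{\lambda_{j+1}}{\lambda_j},
  \qquad\qquad
  \Gamma=\max_{j<k}\frac{\lambda_{j+1}}{\lambda_j}.
\end{align}
In Section \ref{sec:class} we define a class of proposals with isotropic noise.
It contains all those that apply a common matrix to the copies and add white noise, with no
condition of consistency, regularity or step size.
Our main result, Proposition \ref{prop:lower}, states that for $n\geq4k$ GMALA needs $c\Gamma$
steps with any proposal of this class.
Proposition \ref{prop:sharp} shows that a reversible chain of the class needs $O(\Gamma)$
steps in fixed dimension.
Thus the optimal cost is given by the largest of the ratios in \eqref{eq:Gamma} rather than by
their product, and lifting does not improve its order.

In Section \ref{sec:mid} we show that, for a suitable $J$ and a fixed accuracy and dimension,
the number of steps with $Q_2^\xi$ is bounded independently of the eigenvalues.
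For eight copies of a planar Gaussian measure, the costs of the optimally tuned kernels
$Q_1^\xi$ and $Q_2^\xi$ therefore differ by a factor of order at least $\kappa$.
The advantage of $Q_2^\xi$ is lost if its mean is kept and its noise is made isotropic.

Section \ref{sec:rej} makes no isotropy assumption. It shows that the rejection rate of
$Q_1^\xi$ has the best possible order among consistent proposals whose increment depends only
on the current gradient.
\vspace{2mm}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm,
$\smin$ for the smallest singular value and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$.
In Section \ref{sec:iso}, $c$ and $C$ are positive universal constants that may change from
line to line.

\section{Generalized MALA with isotropic noise}
\label{sec:iso}

We recall the algorithm of \cite{Poncet}, for two arbitrary transition densities
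$Q^{1}$ and $Q^{-1}$.

\begin{algo}[GMALA]
  From the state $(x,\xi)\in\R^d\times\{-1,1\}$,
  \begin{enumerate}
    \item draw $y$ with density $Q^\xi(x,\cdot)$;
    \item move to $(y,\xi)$ with probability
    \begin{align*}
      A^\xi(x,y)=1\wedge\frac{\pi(y)Q^{-\xi}(y,x)}{\pi(x)Q^\xi(x,y)},
    \end{align*}
    and to $(x,-\xi)$ otherwise.
  \end{enumerate}
\end{algo}

The chain $Z_i=(X_i,\xi_i)$ preserves the product $\bar\pi$ of $\pi$ and of the uniform law on
$\{-1,1\}$, and we always start it from $\bar\pi$.
Let $S(x,\xi)=(x,-\xi)$. The identity
$\pi(x)Q^\xi(x,y)A^\xi(x,y)=\pi(y)Q^{-\xi}(y,x)A^{-\xi}(y,x)$ has two consequences.
First,
\begin{align}
  \label{eq:reversal}
  (SZ_N,\dots,SZ_0)\ \text{ has the same law as }\ (Z_0,\dots,Z_N).
\end{align}
Second, the measure of the accepted moves,
\begin{align*}
  F(dx,dy)=\frac12\sum_{\xi=\pm1}\pi(x)Q^\xi(x,y)A^\xi(x,y)\,dx\,dy,
\end{align*}
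is symmetric, and both of its marginals are bounded by $\pi$.
We measure the performance by the worst variance of a bounded observable,
\begin{align*}
  V(N)=\sup_{|f|\leq1}\Var(\bar f_N).
\end{align*}

We now describe the target. Let $d=nk$, and identify $\R^d$ with the $n\times k$ matrices, one
row for each copy. We take
\begin{align}
  \label{eq:target}
  U(x)=\tfrac12\tr(xHx^T),\qquad H=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\qquad
  0<\lambda_1\leq\dots\leq\lambda_k=1 .
\end{align}
Any centered nondegenerate Gaussian measure on $\R^k$ takes this form after an orthogonal
change of basis and a dilation, and these operations preserve the class of proposals defined
below.
In \eqref{eq:sde}--\eqref{eq:Q2}, the same $k\times k$ matrix $J$ acts on every copy.

\subsection{Choice of the proposal kernel}
\label{sec:class}

For a matrix $w$ with $n$ rows and independent columns, let $\Pi(w)=w(w^Tw)^{-1}w^T$ be the
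orthogonal projector on its range, and let $P_w=I-\Pi(w)$.

\begin{assumption}
  \label{as:iso}
  For $\xi=\pm1$ and almost every $x$, the density $Q^\xi(x,y)$ depends on $y$ only through
  $\Pi(x)y$ and $|P_xy|$.
\end{assumption}

In other words, the proposal is arbitrary along the space $\{xM:M\in\R^{k\times k}\}$, and
isotropic in the orthogonal directions.
This space contains $\nabla U(x)=xH$, and it is stable under $J$ and under the Hessian of $U$.
Since $|y-xM|^2=|\Pi(x)y-xM|^2+|P_xy|^2$, the assumption holds for
\begin{align}
  \label{eq:linear}
  y=xM+\sigma\chi,
\end{align}
where $(M,\sigma)\in\R^{k\times k}\times(0,\infty)$ is drawn before $\chi$, from a law that may
depend on $x$, $\xi$ and $H$ in any measurable way.
This covers
\begin{itemize}
  \item the kernel $Q_1^\xi$ for all $h$ and $J$, also with a random or state dependent time
  step, or with a drift that is truncated by a scalar factor;
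  \item any explicit or implicit Runge-Kutta step for the drift of \eqref{eq:sde}, with any
  number of stages, followed by the addition of white noise;
  \item the exact flow of this drift, followed by the addition of white noise.
\end{itemize}
The assumption also holds for every density, Gaussian or not, that is a function of $x$, of
$|y-x|$ and of the scalar products of $y-x$ with $\nabla U(x)$ and $J\nabla U(x)$.

It fails in general for $Q_2^\xi$, whose noise is multiplied by $(I+\frac h2\xi JH)^{-1}$.
Preconditioned noise, drifts that act nonlinearly on individual coordinates, and the
deterministic hybrid step of \cite[Section 3]{Poncet} are not covered either.

\subsection{Slow convergence of GMALA}

\begin{prop}
  \label{prop:lower}
  Let the target be \eqref{eq:target} with $k\geq2$ and $n\geq4k$, and suppose
  Assumption \ref{as:iso}. Then for all $N\geq1$,
  \begin{align*}
    V(N)\geq\frac34-C\sqrt{\frac N\Gamma},
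  \end{align*}
  and the total variation distance between the law of $(X_0,X_N)$ and $\pi\otimes\pi$ is at
  least $\frac34-CN/\Gamma$.
  In particular, both quantities are at least $1/2$ for $N\leq c\Gamma$.
\end{prop}

Fix $j$ such that $\lambda_{j+1}/\lambda_j=\Gamma$, and split every matrix as $x=(x_1,x_2)$,
where $x_1$ consists of the first $j$ columns.
The slow observable is the subspace of $\R^n$ spanned by these columns, which we encode by
\begin{align}
  \label{eq:phi}
  \phi(x)=\Pi(x_1)/\sqrt j,\qquad |\phi(x)|=1 .
\end{align}
We have to show that its increments add up diffusively.
For reversible processes, this follows from the decomposition into a forward and a backward
martingale of Lyons and Zheng \cite{LZ}; see \cite{NPSS} for discrete time.
The next lemma adapts their argument to GMALA. A symmetry of the proposal allows us to
compensate the mean of the accepted moves by a term that is paid at rejections, and this term
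cancels between the two martingales.

\begin{lem}
  \label{lem:martingale}
  Let $(\iota_x)$ be a measurable family of involutions of $\R^d$ that preserve the Lebesgue
  measure and satisfy $Q^\xi(x,\iota_xy)=Q^\xi(x,y)$ for $\xi=\pm1$.
  Let $\phi$ and $G$ take their values in a Euclidean space, with $|\phi|\leq1$, $G$ bounded,
  and
  \begin{align}
    \label{eq:G}
    \phi(y)-\phi(x)=G(x,y)-G(y,x).
  \end{align}
  Let
  \begin{align*}
    K(x,y)=\frac{G(x,y)-G(x,\iota_xy)}2,\qquad R(x,y)=\frac{G(x,y)+G(x,\iota_xy)}2 .
  \end{align*}
  Then
  \begin{align*}
    \E|\phi(X_N)-\phi(X_0)|^2\leq8N\int\big(|K|^2+|R|\big)\,dF .
  \end{align*}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:martingale}]
  Fix $z=(x,\xi)$, and abbreviate $Q=Q^\xi(x,y)$, $A=A^\xi(x,y)$, $A'=A^\xi(x,\iota_xy)$ and
  $K=K(x,y)$. Set
  \begin{align*}
    r(z)=\int Q(1-A)\,dy,\qquad b(z)=\int KQA\,dy .
  \end{align*}
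  As $K$ is odd and $Q$ is even under $\iota_x$, we have $b(z)=\frac12\int KQ(A-A')\,dy$.
  Moreover $|A-A'|$ is bounded both by $A+A'$ and by $(1-A)+(1-A')$.
  The Cauchy-Schwarz inequality then gives
  \begin{align}
    \label{eq:b}
    |b(z)|^2\leq r(z)\int|K|^2QA\,dy .
  \end{align}
  We define a function of the transitions by
  \begin{align*}
    \Delta\big(z,(y,\xi)\big)=K(x,y),\qquad \Delta(z,Sz)=-b(z)/r(z),
  \end{align*}
  with $\Delta(z,Sz)=0$ if $r(z)=0$, in which case $b(z)=0$ by \eqref{eq:b}.
  Then $\E[\Delta(Z_0,Z_1)\mid Z_0]=0$, and \eqref{eq:b} yields
  $\E|\Delta(Z_0,Z_1)|^2\leq2\int|K|^2dF$. Let
  \begin{align*}
    \mathcal M=\sum_{i<N}\Delta(Z_i,Z_{i+1}),\qquad
    \mathcal M'=\sum_{i<N}\Delta(SZ_{i+1},SZ_i).
  \end{align*}
  The first is a sum of martingale differences, and the second has the same law by
  \eqref{eq:reversal}. Hence $\E|\mathcal M-\mathcal M'|^2\leq8N\int|K|^2dF$.

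  If step $i$ is rejected, then $(SZ_{i+1},SZ_i)=(Z_i,Z_{i+1})$, so that it contributes
  nothing to $\mathcal M-\mathcal M'$. It does not change $\phi$ either.
  If it is accepted, it contributes $K(X_i,X_{i+1})-K(X_{i+1},X_i)$.
  Since $G=K+R$, we get from \eqref{eq:G}
  \begin{align*}
    \mathcal D:=\phi(X_N)-\phi(X_0)=\mathcal M-\mathcal M'+\mathcal W,
  \end{align*}
  where $\mathcal W$ is the sum of $R(X_i,X_{i+1})-R(X_{i+1},X_i)$ over the accepted steps.
  By symmetry of $F$, $\E|\mathcal W|\leq2N\int|R|\,dF$.
  Finally, $|\mathcal D|\leq2$ implies
  $|\mathcal D|^2\leq|\mathcal D||\mathcal M-\mathcal M'|+2|\mathcal W|$, and thus
  $|\mathcal D|^2\leq|\mathcal M-\mathcal M'|^2+4|\mathcal W|$.
\end{proof}

We apply this lemma with the involutions
\begin{align*}
  \iota_xy=\big((I-2P_x)y_1,\;y_2\big).
\end{align*}
They are isometries that preserve $\Pi(x)y$ and $|P_xy|$, hence $Q^\xi(x,\cdot)$.
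From now on we suppose that $x$ and $P_xy$ have rank $k$, which excludes a Lebesgue null set.
Then $y$ and $\iota_xy$ have rank $k$ too.

It remains to choose $G$. Equation \eqref{eq:G} holds as soon as $\phi(y)-G(x,y)$ is symmetric
in $(x,y)$, and we want $G$ to be almost odd under $\iota_x$.
We use the directions in which the ranges of $x$ and $y$ are closest to each other.
If the $j$-th largest eigenvalue of $\Pi(y)\Pi(x)\Pi(y)$ is larger than the next one, let
$\Lambda(x,y)$ be the spectral projector of its $j$ largest eigenvalues.
Otherwise let $\Lambda(x,y)=0$. We set
\begin{align*}
  G(x,y)=\frac1{\sqrt j}\Big(\Pi(y_1)-\frac{\Lambda(x,y)+\Lambda(y,x)}2\Big).
\end{align*}
Then $|G|\leq2$, and \eqref{eq:G} holds for the observable \eqref{eq:phi}.

\begin{lem}
  \label{lem:geometry}
  Let
  \begin{align*}
    \Theta(x,y)=\frac{\|P_xy_1\|}{\smin(P_xy_2)},\qquad \Omega(y)=\frac{\|y_2\|}{\smin(y_1)} .
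  \end{align*}
  Then $|K(x,y)|^2+|R(x,y)|\leq C\,\Theta(x,y)^2\,\Omega(y)^2$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:geometry}]
  Write $P=P_x$. For $i=1,2$, the matrix $u_i=y_i(y_i^Ty_i)^{-1/2}$ has orthonormal columns.
  Set
  \begin{align*}
    z_i=Pu_i,\qquad m=(I-P)u_1,\qquad \delta=\frac{\|z_1\|}{\smin(z_2)} .
  \end{align*}
  We have $\|z_1\|\leq\delta\leq\Theta\Omega$.
  Replacing $y$ by $\iota_xy$ does not change $y_1^Ty_1$. It therefore changes $z_1$ into
  $-z_1$, and leaves $m$, $u_2$, $z_2$ and $\delta$ as they are.
  It is enough to prove $|K|^2+|R|\leq C\delta^2$. Since $|G|\leq2$, we may assume
  $\delta\leq1/10$.

  The operator $\Pi(y)P$ is self-adjoint on $\Ran y$, with quadratic form $|Pv|^2$.
  Let $s_1^2\leq\dots\leq s_k^2$ be its eigenvalues.
  The min-max principle, applied to the subspaces $\Ran y_1$ and $\Ran y_2$, gives
  \begin{align*}
    s_j\leq\|z_1\|<\smin(z_2)\leq s_{j+1}.
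  \end{align*}
  The $k$ largest eigenvalues of $\Pi(y)\Pi(x)\Pi(y)$ are the numbers $1-s_i^2$.
  Hence $\Lambda(x,y)$ projects on the space $L\subset\Ran y$ spanned by the eigenvectors for
  $s_1^2,\dots,s_j^2$.
  By the singular value decomposition of $\Pi(x)\Pi(y)$, the matrix $\Lambda(y,x)$ projects on
  $\Pi(x)L=(I-P)L$, which also has dimension $j$.

  Every $v\in L$ satisfies $|Pv|\leq s_j|v|$, so that $L\cap\Ran y_2=\{0\}$.
  Consequently $L$ is the range of $w=u_1-u_2t$ for some $(k-j)\times j$ matrix $t$.
  As $\Pi(y)P$ has norm $s_j^2$ on $L$,
  \begin{align*}
    \|z_2^T(z_1-z_2t)\|=\|u_2^T\Pi(y)Pw\|\leq s_j^2\|w\|\leq\|z_1\|^2(1+\|t\|).
  \end{align*}
  Let $t_0=(z_2^Tz_2)^{-1}z_2^Tz_1$. Then $\|t_0\|\leq\delta$, and the previous inequality
  gives $\|t-t_0\|\leq\delta^2(1+\|t\|)$. It follows that
  \begin{align}
    \label{eq:t}
    \|t\|\leq2\delta,\qquad\|t-t_0\|\leq2\delta^2 .
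  \end{align}

  We have obtained
  \begin{align*}
    \sqrt j\,G(x,y)=\Pi(m+z_1)-\tfrac12\Pi(m+z_1-u_2t)-\tfrac12\Pi\big(m-(I-P)u_2t\big).
  \end{align*}
  The singular values of $m$ lie in $[0.9,1]$, and the three arguments are within $3\delta$ of
  $m$ in operator norm.
  On the matrices whose singular values lie in $[1/2,2]$, the first two derivatives of $\Pi$
  are bounded in operator norm by a universal constant.
  A Taylor expansion at $m$ and \eqref{eq:t} give, in operator norm,
  \begin{align*}
    \sqrt j\,G(x,y)=\tfrac12D\Pi(m)\big[z_1+(2I-P)u_2t_0\big]+O(\delta^2).
  \end{align*}
  The first term is $O(\delta)$. It is linear in $z_1$, so it changes sign under $\iota_x$.
  Therefore $\sqrt j\,\|K\|\leq C\delta$ and $\sqrt j\,\|R\|\leq C\delta^2$.
  Since $K$ and $R$ have rank at most $6j$, we conclude that $|K|\leq C\delta$ and
  $|R|\leq C\delta^2$.
\end{proof}

The two factors in this bound are controlled for different reasons: $\Theta$ by the isotropy of
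the noise, and $\Omega$ by the invariance of $\pi$. This is why no hypothesis on the size of
the moves is needed.

\begin{lem}
  \label{lem:moments}
  Under the hypotheses of Proposition \ref{prop:lower},
  $\int\Theta^2\Omega^2\,dF\leq C/\Gamma$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
  Let $g=(g_1,g_2)$ be an $l\times k$ matrix with independent standard Gaussian entries.
  We use two known estimates.
  For $t\geq0$, $\mathbb P(\|g\|>\sqrt l+\sqrt k+t)\leq e^{-t^2/2}$
  \cite[Theorem II.13]{DS}.
  For $k\geq2$, $l-k\geq4$ and $t\geq1$,
  \begin{align*}
    \mathbb P\Big(\frac1{\smin(g)}\geq\frac{e\sqrt l}{l-k+1}\,t\Big)\leq t^{-(l-k+1)},
  \end{align*}
  see \cite[Proposition 10.4]{HMT}, which is based on \cite{CD}.
  If $l\geq3k$, they imply $\E\|g\|^4\leq Cl^2$ and $\E\,\smin(g)^{-4}\leq Cl^{-2}$.
  The blocks $g_1$ and $g_2$ are independent, and their singular values lie between
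  $\smin(g)$ and $\|g\|$. Hence
  \begin{align}
    \label{eq:gauss}
    \E\frac{\|g_1\|^4}{\smin(g_2)^4}+\E\frac{\|g_2\|^4}{\smin(g_1)^4}\leq C .
  \end{align}

  By Assumption \ref{as:iso}, if $y$ has law $Q^\xi(x,\cdot)$, then $P_xy/|P_xy|$ is uniform on
  the unit sphere of the matrices whose columns lie in $\Ran P_x$.
  The function $\Theta$ depends only on this direction. It thus has the law of
  $\|g_1\|/\smin(g_2)$ with $l=n-k\geq3k$.
  Since $A^\xi\leq1$, we get $\int\Theta^4dF\leq C$.

  If $y$ has law $\pi$, then $y=gH^{-1/2}$ with $l=n$, so that
  $\Omega(y)\leq\Gamma^{-1/2}\|g_2\|/\smin(g_1)$.
  The second marginal of $F$ is bounded by $\pi$, and \eqref{eq:gauss} gives
  $\int\Omega^4dF\leq C/\Gamma^2$.
  We conclude by the Cauchy-Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
  Let $\tau(x,y)=\tr(\phi(x)\phi(y))=1-\frac12|\phi(x)-\phi(y)|^2$, which lies in $[0,1]$.
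  The three lemmas give the first of the relations
  \begin{align}
    \label{eq:tau}
    \E\,\tau(X_0,X_N)\geq1-\frac{CN}\Gamma,\qquad
    \int\tau\,d(\pi\otimes\pi)=\frac jn\leq\frac14 .
  \end{align}
  The second holds because $\Pi(x_1)$ has mean $\frac jnI$ under $\pi$, by invariance under
  the orthogonal group of $\R^n$.
  This proves the bound in total variation.

  To obtain a scalar observable, we cut by a random hyperplane.
  Let $\omega$ be a standard Gaussian $n\times n$ matrix, independent of the chain, and let
  $f(x)=\operatorname{sign}\tr(\omega\phi(x))$.
  By Sheppard's formula, the mean of $f(x)f(y)$ over $\omega$ is $\psi(\tau(x,y))$, where
  $\psi(t)=\arcsin(t)/\arcsin(1)$.
  On $[0,1]$ we have $1-\sqrt{1-t}\leq\psi(t)\leq t$.
  By \eqref{eq:tau}, stationarity and Jensen's inequality, the mean over $\omega$ of
  $\Var(\bar f_N)$ is
  \begin{align*}
    \frac1{N^2}\sum_{i,i'<N}\E\,\psi(\tau(X_i,X_{i'}))-\int\psi(\tau)\,d(\pi\otimes\pi)
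    \geq1-\sqrt{\frac{CN}\Gamma}-\frac14 .
  \end{align*}
  This mean is at most $V(N)$.
\end{proof}

\begin{rem}
  The Gaussian form of $\pi$ is used only to bound $\pi(\Omega^4)$ and to compute the mean of
  $\phi$. Under Assumption \ref{as:iso} and for $n\geq4k$, Proposition \ref{prop:lower}
  therefore holds for every positive density that is invariant under left multiplication by
  orthogonal matrices, with $\Gamma$ replaced by $\pi(\Omega^4)^{-1/2}$.
\end{rem}

\subsection{Optimality of the bound}

For $k\geq3$, $\Gamma$ can be as small as $\kappa^{1/(k-1)}$.
It is nevertheless the correct order. Each column can be displaced along the next narrower
one, so that the randomness received by the last column is passed on to all the others.

\begin{prop}
  \label{prop:sharp}
  For every target \eqref{eq:target} there is a proposal $Q^1=Q^{-1}$ of the form
  \eqref{eq:linear}, depending on $H$, such that $(X_i)$ is a reversible chain and
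  \begin{align*}
    \Var(\bar f_N)\leq\frac{Ck^3d^2\,\Gamma}N\Var_\pi(f)
  \end{align*}
  for all $f\in L^2(\pi)$ and $N\geq1$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
  We first construct a reversible kernel whose noise is almost isotropic.
  Let $s=1/d$ and $D=(I-sH)^{1/2}$, and let $\mathcal O$ be the Markov operator of the step
  $x\mapsto xD+\sqrt s\,\chi$.
  It is self-adjoint in $L^2(\pi)$, and it acts on the $j$-th column as an Ornstein-Uhlenbeck
  step with correlation $\sqrt{1-s\lambda_j}$.
  Let $p=\lceil2d\sqrt\Gamma\rceil$, and let $\theta\leq2/p$ be such that $p\theta$ is a right
  angle.
  For $1\leq j<k$, let $\varrho_j$ be the rotation of angle $\theta$ in the coordinate plane
  $(j,j+1)$ of $\R^k$, and let $M_j=H^{1/2}\varrho_jH^{-1/2}$.
  The map $x\mapsto xM_j$ preserves $\pi$, so that $\mathcal R_jf(x)=f(xM_j)$ is unitary.
  The kernel
  \begin{align*}
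    T=\frac1{2(k-1)}\sum_{j<k}\mathcal O(\mathcal R_j+\mathcal R_j^{-1})\mathcal O
  \end{align*}
  is reversible with respect to $\pi$.

  Let $\pi(f)=0$ and $g=\mathcal Of$. The Dirichlet form of $T$ at $f$ is
  \begin{align*}
    \mathcal E=\|f\|_\pi^2-\|g\|_\pi^2+\frac1{2(k-1)}\sum_{j<k}\|\mathcal R_jg-g\|_\pi^2 .
  \end{align*}
  Let $E_j$ denote integration over the $j$-th column, and let $e_j=\|(I-E_j)g\|_\pi$.
  The contraction $\mathcal O$ commutes with $E_k$, and its norm on the range of $I-E_k$ is
  $\sqrt{1-s}$. Hence $se_k^2\leq\|f\|_\pi^2-\|g\|_\pi^2\leq\mathcal E$.
  The map $x\mapsto xM_j^p$ exchanges the normalized columns $j$ and $j+1$ up to a sign, so
  that
  \begin{align*}
    e_j=\|(I-E_{j+1})\mathcal R_j^pg\|_\pi\leq e_{j+1}+p\|\mathcal R_jg-g\|_\pi .
  \end{align*}
  Summing and using the Cauchy-Schwarz inequality, we get for all $j$
  \begin{align*}
    e_j\leq\big(\sqrt d+\sqrt2(k-1)p\big)\sqrt{\mathcal E}\leq\sqrt2\,kp\sqrt{\mathcal E}.
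  \end{align*}
  The columns are independent under $\pi$, so the Efron-Stein inequality gives
  $\|g\|_\pi^2\leq\sum_je_j^2$. Therefore
  \begin{align}
    \label{eq:poincare}
    \|f\|_\pi^2\leq(1+2k^3p^2)\,\mathcal E\leq Ck^3d^2\Gamma\,\mathcal E .
  \end{align}

  We now make the noise isotropic.
  The diagonal part of $M_j^{\pm1}$ has norm at most $1$, and its off-diagonal part has norm
  at most $\theta\sqrt\Gamma\leq s$. Thus $\|M_j^{\pm1}\|\leq1+s$.
  For $M=M_j^{\pm1}$, the kernel $\mathcal O\mathcal R_j^{\pm1}\mathcal O$ is Gaussian, with
  mean $xDMD$ and with independent rows of covariance $s(I+DM^TMD)$.
  The eigenvalues of this covariance lie between
  \begin{align*}
    \sigma_-^2=2s(1-s)(1+s)^{-2}\qquad\text{and}\qquad\sigma^2=2s(1+s)^2 .
  \end{align*}
  Let $Q$ be the proposal $y=xDMD+\sigma\chi$, where $M$ is uniform among the $2(k-1)$
  matrices $M_j^{\pm1}$. Comparing the Gaussian densities, we find
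  $Q(x,y)\geq(\sigma_-/\sigma)^d\,T(x,y)\geq e^{-3}T(x,y)$.

  With $Q^1=Q^{-1}=Q$, the positions form the ordinary Metropolis-Hastings chain.
  As in Peskun's comparison \cite{Peskun}, the reversibility of $T$ gives
  \begin{align*}
    \pi(x)Q(x,y)\wedge\pi(y)Q(y,x)\geq e^{-3}\pi(x)T(x,y).
  \end{align*}
  Hence \eqref{eq:poincare} holds for this chain, with another constant.
  Finally, by the spectral theorem, a reversible chain that satisfies a Poincar\'e inequality
  with constant $C_P\geq1$ has $\Var(\bar f_N)\leq2C_P\Var_\pi(f)/N$.
\end{proof}

\begin{rem}
  The kernel $\mathcal O$ with $s=1$ is of the form \eqref{eq:linear}, is never rejected, and
  has spectral gap at least $1/(2\kappa)$. It gives $V(N)\leq4\kappa/N$.
  For $k=2$, Proposition \ref{prop:lower} is thus sharp up to a universal constant, uniformly
  in $n\geq8$.
\end{rem}

\section{Generalized MALA with the midpoint kernel}
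\label{sec:mid}

We now show that the obstruction comes from the noise, and not from the direction reversals
alone.
Let $B$ be the skew-symmetric tridiagonal $k\times k$ matrix with $B_{j,j+1}=1$, and let
\begin{align}
  \label{eq:J}
  J=H^{-1/2}BH^{-1/2}.
\end{align}
This choice spreads the dissipation over all the coordinates, in the spirit of \cite{HHS,LNP}.
For $k=2$ it is the matrix used in the experiments of \cite{Poncet}, with intensity
$\alpha=\sqrt\kappa$, and it requires no knowledge of the principal axes.
For $h<1$, the fixed point iteration for \eqref{eq:Q2} is a contraction of ratio
$h\|B\|/2\leq h$ for the norm $|xH^{1/2}|$, whatever the eigenvalues.

\begin{prop}
  \label{prop:mid}
  For all $k\geq2$, $n\geq1$ and $\varepsilon>0$, there exist $h>0$ and $N_0$ such that, for
  every target \eqref{eq:target}, GMALA with the kernel $Q_2^\xi$ and the matrix \eqref{eq:J}
  satisfies $V(N)\leq\varepsilon$ for all $N\geq N_0$.
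\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:mid}]
  All the estimates below are uniform in $\xi$ and $H$, with constants that depend on $k$ and
  $n$.
  Let $\mathcal H$ be the compact set of diagonal matrices with entries in $[0,1]$ and last
  entry $1$. We claim that $\|e^{-(H+\xi B)}\|<1$ for $H\in\mathcal H$.
  The solutions of $\dot u=-(H+\xi B)u$ satisfy $\frac d{dt}|u|^2=-2u^THu$.
  If $|u|$ is constant on $[0,1]$, then $Hu=0$ there, so that $u_k=0$ and $\dot u=-\xi Bu$.
  The tridiagonal form of $B$ gives successively $u_{k-1}=0,\dots,u_1=0$.
  This proves the claim, and by compactness
  \begin{align}
    \label{eq:decay}
    \sup_{H\in\mathcal H,\ \xi=\pm1}\|e^{-t(H+\xi B)}\|\longrightarrow0
    \qquad\text{as }t\to\infty .
  \end{align}

  Consider the unadjusted chain $(Y_i)$ defined by \eqref{eq:Q2}, started at $X_0$, with the
  fixed direction $\xi=\xi_0$.
  Each row of $Y_iH^{1/2}$, written as a column vector $u$, evolves by
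  $u\mapsto M_hu+L_h\chi$, where
  \begin{align*}
    M_h&=(I+\tfrac h2\xi B)^{-1}(I-hH-\tfrac h2\xi B)=I-h(H+\xi B)+O(h^2),\\
    L_h&=\sqrt{2h}\,(I+\tfrac h2\xi B)^{-1}H^{1/2}.
  \end{align*}
  In particular $M_hM_h^T+L_hL_h^T=I+O(h^2)$.
  Fix $t>0$ and let $p=\lceil t/h\rceil$. As $h\to0$, the covariance of $u$ after $p$ steps is
  $I+O_t(h)$, and its cross-covariance with the initial value is
  $M_h^p=e^{-t(H+\xi B)}+O_t(h)$.
  Given $\xi_0$, the pair $(X_0,Y_p)$ is centered and Gaussian.
  By \eqref{eq:decay} we can therefore choose $t$ such that, for all small $h$, the law of
  $(X_0,(Y_p,\xi_0))$ is within $\varepsilon/8$ of $\pi\otimes\bar\pi$ in total variation.

  We next bound the rejection rate.
  Let $g=\nabla U(x)$, $g'=\nabla U(y)$ and $w=y-x+\frac h2\xi J(g+g')$.
  The forward and backward noises, multiplied by $\sqrt{2h}$, are $w+hg$ and $-w+hg'$.
  The Jacobians cancel, because $\det(I+\frac h2B)=\det(I-\frac h2B)$.
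  Since $w\cdot(g+g')=2(U(y)-U(x))$, the logarithm of the ratio in $A^\xi(x,y)$ equals
  \begin{align*}
    U(x)-U(y)+\frac{|w+hg|^2-|w-hg'|^2}{4h}=\frac h4\big(|g|^2-|g'|^2\big).
  \end{align*}
  As $\|H\|=1$, its modulus is at most $\frac h4|(y-x)H^{1/2}|\,|(y+x)H^{1/2}|$.
  When $x$ has law $\pi$, this bound has mean $O(h^{3/2})$, by the expressions of $M_h$ and
  $L_h$.
  By stationarity, GMALA rejects one of its first $p$ proposals with probability
  $O_t(\sqrt h)$. We fix $h$ so small that this probability is at most $\varepsilon/8$.

  If both chains use the same noises, then $Z_p=(Y_p,\xi_0)$ in the absence of rejections.
  The law of $(X_0,Z_p)$ is thus within $\varepsilon/4$ of $\pi\otimes\bar\pi$.
  By the Markov property, the same holds for $(X_0,Z_i)$ for all $i\geq p$.
  For $|f|\leq1$ and $i\geq p$, the covariance of $f(X_0)$ and $f(X_i)$ is then at most
  $\varepsilon/2$. Hence $V(N)\leq\varepsilon/2+2p/N$, and we take $N_0=4p/\varepsilon$.
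\end{proof}

\section{Rejection rate of kernels with one gradient}
\label{sec:rej}

One may hope to give the noise a suitable shape without paying more than for MALA.
We show that this cannot improve the order of the rejection rate.
In this section $d\geq2$ is arbitrary, $J$ is any nonzero skew-symmetric $d\times d$ matrix,
and the constants depend on $d$ and $J$.

\begin{assumption}
  \label{as:one}
  The proposals are $Q_h^\xi(x,y)=q_h^\xi(\nabla U(x),y-x)$, where the transition densities
  $q_h^\xi$ do not depend on $U$.
  They are consistent with \eqref{eq:sde}: if $v$ has density $q_h^\xi(g,\cdot)$, then,
  uniformly for $|g|\leq1$ as $h\to0$,
  \begin{align*}
    \E\,v=-h(I+\xi J)g+o(h),\qquad\E\,vv^T=2hI+o(h),\qquad\E|v|^3=o(h).
  \end{align*}
\end{assumption}

Let $S_1,\dots,S_m$ be an orthonormal basis of the symmetric $d\times d$ matrices.
Set $H_0=2I$ and $H_i=2I+S_i$, so that all the eigenvalues of these matrices lie in $[1,3]$.

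\begin{prop}
  \label{prop:rej}
  Suppose Assumption \ref{as:one}, with $J\neq0$. Let $\rho_i(h)$ be the stationary rejection
  probability of GMALA for $U(x)=\frac12x^TH_ix$. Then
  \begin{align*}
    \liminf_{h\to0}\ \frac1h\max_{0\leq i\leq m}\rho_i(h)>0 .
  \end{align*}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:rej}]
  Let $a^\pm(g,v)=e^{\pm v\cdot g/2}q_h^{\pm1}(g,\pm v)$.
  For the $i$-th target, write $g=H_ix$ and $v=y-x$.
  Then $U(y)-U(x)=\frac12v\cdot g+\frac12v\cdot(g+H_iv)$, so that
  \begin{align*}
    \pi(x)Q_h^1(x,y)-\pi(y)Q_h^{-1}(y,x)=\pi(x)e^{-v\cdot g/2}\big(a^+(g,v)-a^-(g+H_iv,v)\big).
  \end{align*}
  The integral of the modulus of the left-hand side is $2\rho_i$. Therefore
  \begin{align*}
    \int_{|g|\leq2,\,|v|\leq1}|a^+(g,v)-a^-(g+H_iv,v)|\,dg\,dv\leq C\rho_i .
  \end{align*}
  We use this for $H_i$ at the point $g-\frac12S_iv$, and for $H_0$ at the point
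  $g+\frac12S_iv$. The argument of $a^-$ is the same in both cases, whence
  \begin{align}
    \label{eq:shift}
    \int_{|g|\leq1,\,|v|\leq1}\big|a^+(g+\tfrac12S_iv,v)-a^+(g-\tfrac12S_iv,v)\big|\,dg\,dv
    \leq C(\rho_0+\rho_i).
  \end{align}
  Let $c_i(v)$ be the coordinates of the symmetric matrix $(Jv\,v^T+v\,(Jv)^T)/|v|^2$ in the
  basis $(S_i)$. They are bounded, and $\sum_ic_i(v)S_iv=Jv$.
  Fix a smooth function $\zeta$ with integral $1$, supported in $\{|g|\leq1/2\}$.
  We test the differences in \eqref{eq:shift} against $c_i(v)\zeta(g)$, sum over $i$ and change
  variables. This gives $|\mathcal I|\leq C\max_i\rho_i$, where
  \begin{align*}
    \mathcal I=\int_{|v|\leq1}a^+(g,v)\sum_{i=1}^mc_i(v)
    \big(\zeta(g-\tfrac12S_iv)-\zeta(g+\tfrac12S_iv)\big)\,dg\,dv .
  \end{align*}
  The sum vanishes for $|g|>1$, and it equals $-Jv\cdot\nabla\zeta(g)+O(|v|^3)$.
  By Assumption \ref{as:one}, uniformly for $|g|\leq1$,
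  \begin{align*}
    \int_{|v|\leq1}v\,a^+(g,v)\,dv=\E\,v+\tfrac12\E[vv^T]g+O(\E|v|^3)=-hJg+o(h).
  \end{align*}
  Hence $\mathcal I=h\int J^2g\cdot\nabla\zeta(g)\,dg+o(h)=h|J|^2+o(h)$, which concludes the
  proof.
\end{proof}

\section*{Conclusion}

On products of at least $4k$ copies of a Gaussian measure on $\R^k$, and in fixed dimension,
the best cost of GMALA under Assumption \ref{as:iso} has the order of the largest ratio of
consecutive eigenvalues. A reversible chain already attains it.
The midpoint kernel escapes this bound because it shears the noise along with the flow.
By Proposition \ref{prop:rej}, the current gradient alone does not suffice to shape the noise
so as to obtain a rejection rate $o(h)$.

Two limitations should be kept in mind.
Proposition \ref{prop:lower} bounds the number of steps needed to reach a fixed accuracy, and
we have not proved a lower bound on the asymptotic variance as $N\to\infty$.
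Moreover, neither of our assumptions covers explicit schemes that evaluate the gradient at
points depending on the noise. Our results point to such schemes as the natural candidates for
replacing the fixed point iteration.

\end{document}
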